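# On the Number of Labelings with Dense Pancakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Talwar showed that hinge loss minimization withstands corrupted training data when the clean distribution has a margin and *dense pancakes*: in every direction, all but a $\beta$ fraction of the examples lie in thin slabs of mass at least $\rho$. We ask how much information the labels carry under these hypotheses. If $\beta\le c\rho^2$, then an unlabeled distribution has at most $2^{\tilde O(1/\rho)}$ essentially different labelings that satisfy them, whatever the dimension and the margin. If $\beta\ge C\rho^2$, it can have arbitrarily many. The upper bound rests on an inverse theorem: outside a subspace of dimension $O(1/\rho)$, the data form a single pancake. For constant $\rho$ and small enough constant $\beta$, we list decode the classifier in polynomial time from unlabeled points, even if 99% of them are adversarial. Given a constant number of trusted examples, we find a single classifier with error at most $\beta$.

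## 1 Introduction

A learner whose training data are corrupted at rate $\eta$ must in general accept an error of order $\eta$ [KL93]. Talwar [Tal20] found hypotheses under which the error can be far smaller. The clean examples should be separable with margin $\gamma$. In addition, in every direction, all but a $\beta$ fraction of them should lie within $\gamma/2$ of a $\rho$ fraction of the others. Under this dense pancakes condition, the hinge loss minimizer has error $\beta$ as long as the corruption is mild enough. In the motivating examples, $\rho$ is a constant and $\beta=1/\mathrm{poly}(d)$.

Later work has raised the tolerable corruption rate for various mixture models. These guarantees rely on the correct labels outvoting the incorrect ones. But the hypotheses also constrain the *unlabeled* points, and they may leave the labels little to decide. This suggests a question: *How many different labelings of one unlabeled distribution can have a margin and dense pancakes?*

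A margin alone gives no dimension-free bound, since each coordinate labels the cube $\{\pm1/\sqrt d\}^d$ with margin $1/\sqrt d$. The pancakes condition concerns one direction at a time, and does not say that the pancakes in different directions come from common clusters. Nevertheless it gives a bound, provided that $\beta$ is below a threshold of order $\rho^2$.

**Theorem 1 (Informal).** *If $\beta\le10^{-4}\rho^2$, every distribution on the unit ball has at most $(2/\rho)^{O(1/\rho)}$ such labelings, up to disagreement $\beta$. Some distributions have $2^{\lfloor1/\rho\rfloor}$. If $\beta\ge C\rho^2$ and $\rho$ is small, there can be arbitrarily many labelings that pairwise disagree on mass $3\rho$.*

Below the threshold, then, the labels carry only $\tilde O(1/\rho)$ bits. This matters when untrusted sources supply most of the data, so that no vote can succeed. It leads to a second question: *Can the few possible labelings be found efficiently, from unlabeled points that are mostly adversarial?* We show that they can when $\beta$ is a sufficiently small constant.

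### 1.1 Results and Techniques

Talwar proves that mixtures of a few concentrated distributions have dense pancakes. Such a mixture is concentrated in every direction orthogonal to its means. Our main tool, the **Inverse Pancakes Lemma**, shows that every distribution with dense pancakes shares this property.

**Theorem 2 (Informal).** *Suppose that the pancakes have width $\tau$ and that $\beta<\rho^m/4$ for an integer $m\ge2$. Then there is a subspace of dimension $O(m/\rho)$ such that, in every direction orthogonal to it, all but $2\rho$ of the mass lies within $O(\tau/\sqrt m)$ of zero.*

Both the dimension and the width are of optimal order. The proof considers the largest ellipsoid that avoids all directions with a heavy tail. If many of its axes are short, it touches many nearly orthogonal such directions. A combination of $m$ of them then has a thin tail reaching too far out, which the pancakes condition forbids.

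The lemma yields a variance bound outside a small subspace. This lets a spectral filter find, without labels, a subspace of bounded dimension that contains a good classifier.

**Theorem 3 (Informal).** *Fix $\rho,\alpha\in(0,1]$ and $\eta<\rho/2$. There is a constant $\beta_0>0$ such that, for every $\beta\le\beta_0$, the following can be done in time $\mathrm{poly}(d,1/\gamma)$.*

1. *From unlabeled points of which only an $\alpha$ fraction are genuine, compute a list of $O(1)$ halfspaces, one of which has error at most $\beta$.*
2. *From the same points and $O(1)$ trusted examples, compute one halfspace with error at most $\beta$.*
3. *From labeled examples with nasty noise of rate $\eta$, compute one halfspace with error at most $\beta$.*

The constants in the first two items do not depend on $d$, $\gamma$ or $\beta$. The rate $\rho/2$ in the third is the information-theoretic limit.

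Our $\beta_0$ is exponentially small in $\mathrm{poly}(1/\rho)$, far below the threshold $\rho^2$ of Theorem 1. We prove a **statistical query lower bound** showing that, in that model, a dependence of this form is necessary for list decoding with a fixed polynomial complexity. We do not optimize the polynomials in $1/\rho$ and $1/\alpha$, and we leave open whether the count in Theorem 1 is $2^{\Theta(1/\rho)}$.

Section 2 fixes notation. Section 3 proves the Inverse Pancakes Lemma, and Section 4 uses it to count labelings. Section 5 finds the subspace, and Section 6 treats the three corruption models.

### 1.2 Related Work

Under a margin and dense pancakes, Talwar [Tal20] tolerates malicious noise of rate $O(\gamma\rho)$. Shen [She25] reaches the constant rate $2^{-32}$ for mixtures of logconcave distributions, and Zeng and Shen [ZS25] treat sparse halfspaces. Li [Li26] uses sum-of-squares reweighting for logconcave mixtures, with a tolerated rate of at most $\rho/4$.

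Closest to our algorithms is the work of Adhikari and Zeng [AZ26], who cluster the unlabeled points and take a majority label in each cluster. They assume a mixture with bounded covariances and tolerate nasty noise of rate $2^{-12}k^{-2}$ for $k$ classes. These papers allow larger $\beta$ than our algorithms do. We assume no mixture model or moment bound, and we allow a corrupt majority.

Balcan and Blum [BB10] bound label complexity by the number of hypotheses compatible with the unlabeled distribution. Theorem 1 determines when that number is bounded for Talwar's notion of compatibility. The list-decodable and semi-verified models that we use are those of Charikar, Steinhardt and Valiant [CSV17], whose mean estimation results assume a covariance bound.

We borrow several techniques. The perturbation argument in Section 3 is the one behind John's theorem [Joh48]. Passing from quantiles to variances by Gaussian rounding and duality is familiar in robust statistics [SCV18, HLZ20, DL22]. The filter in Section 5 is a variant of the SIFT algorithm [DKKLT21]. The lower bound uses the moment-matching method of [DKS17, DKS18].

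## 2 Preliminaries

Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$, and let $\mu$ be a distribution on $\mathcal X\times\{\pm1\}$. For an example $(x,y)$ we write $z=yx$. The error of a vector $u$ is $\Pr[u^\top z\le0]$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. We work in exact real arithmetic, and treat eigendecompositions and convex programs as polynomial-time steps.

**Dense Pancakes Condition:** The following definition is from [Tal20].

**Definition 4.** The distribution $\mu$ satisfies the *$(\tau,\rho,\beta)$-dense pancakes condition* if, for every unit vector $v$, with probability at least $1-\beta$ over $z$,
$$\Pr_{z'}\big[\,|v^\top z'-v^\top z|\le\tau\,\big]\ge\rho .$$

The condition is preserved when $\rho$ is decreased. We call $\mu$ a *$(\gamma,\rho,\beta)$-instance* if it satisfies the $(\gamma/2,\rho,\beta)$-dense pancakes condition and some unit vector $w^\star$ has $w^{\star\top}z\ge\gamma$ almost surely. Our upper bounds use the condition only through the next lemma.

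**Lemma 5.** *Suppose that $\mu$ satisfies the $(\tau,\rho,\beta)$-dense pancakes condition. If $\|v\|\le1$ and $\Pr[v^\top z\ge t]>\beta$, then $\Pr[v^\top z\ge t-\tau]\ge\rho$.*

*In particular, on a $(\gamma,\rho,\beta)$-instance, any $u$ with $\|u\|\le1$ and $\Pr[u^\top z\le\gamma/2]<\rho$ has error at most $\beta$.*

*Proof.* The case $v=0$ is trivial. Otherwise some $z$ with $v^\top z\ge t$ has a pancake of mass at least $\rho$ in direction $v/\|v\|$. Every $z'$ in that pancake has $v^\top z'\ge t-\tau$. For the second claim, take $v=-u$ and $t=0$. ∎

**Uniform Convergence:** We use three standard facts.

* **(F1)** [BM02] Fix $\theta\in\mathbb R$ and $\kappa>0$. With probability $0.99$ over $n$ samples, every $u$ with $\|u\|\le1$ satisfies
$$\Pr[u^\top z\le\theta-\kappa]\le\tfrac1n\,\#\{i:u^\top z_i<\theta\}+\frac{C}{\kappa\sqrt n}.$$
* **(F2)** [Tal94] For a family of events of VC dimension $O(R)$, a sample of size $O(R/\epsilon^2)$ estimates all their probabilities to within $\epsilon$, with probability $0.99$. This applies to halfspaces whose normals lie in a fixed subspace of dimension at most $R$, and to their intersections with a fixed set.
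* **(F3)** [Hau95] Let $\mathcal F$ be a $k$-dimensional vector space of real functions, and let $\psi:\mathbb R\to[-1,1]$ be nondecreasing. Under any distribution and for any $\epsilon\in(0,1]$, the class $\psi\circ\mathcal F$ can be partitioned into at most $(C/\epsilon)^k$ sets of $L_1$-diameter at most $\epsilon$.

## 3 The Inverse Pancakes Lemma

Suppose that two orthonormal directions each see mass $\rho$ beyond $s$, and that these two events overlap in mass about $\rho^2>\beta$. Their normalized sum sees the overlap beyond $\sqrt2s$. By Lemma 5, it sees mass $\rho$ beyond $\sqrt2s-\tau$, which exceeds $s$ once $s$ is a large enough multiple of $\tau$. We will choose coordinates in which no direction can do better than $s$. In those coordinates, there cannot be many nearly orthogonal extremal directions.

**Lemma 6 (Inverse Pancakes Lemma).** *Let $m\ge2$ be an integer, $0<\epsilon\le1/3$ and $\tau>0$. Suppose that $\mu$ satisfies the $(\tau,\rho,\beta)$-dense pancakes condition with $\beta<\epsilon\rho^m/(1+\epsilon)$. Put*
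$$s=\frac{\tau}{\sqrt m/(1+\epsilon)-1}.$$
*Then there is a subspace $H$ with $\dim H<m/(\epsilon\rho)$ such that every unit vector $v\perp H$ satisfies*
$$\Pr[v^\top z>s]\le\rho\qquad\text{and}\qquad\Pr[v^\top z>s+\tau]\le\beta .$$

*Proof.* **Step 1: The ellipsoid.** Let
$$\mathcal B=\{v\in\mathbb R^d:\Pr[v^\top z\ge s]\ge\rho\}.$$
This set is closed by Fatou's lemma, and each of its members has norm at least $s$. Consider the symmetric matrices $A$ such that
$$A\succeq I,\qquad v^\top Av\ge1\ \text{ for all }v\in\mathcal B. \tag{1}$$
They form a closed set that contains $\max(1,s^{-2})I$. On this set $\det A\ge\|A\|$, so some $A$ minimizes the determinant. Let $H$ be the range of $A-I$, let $\Pi$ be the orthogonal projection onto $H$, and let $r=\dim H$.

If $v\perp H$ is a unit vector and $0<c<1$, then $(cv)^\top A(cv)<1$, so $cv\notin\mathcal B$. Thus $\Pr[v^\top z\ge s/c]<\rho$, and Lemma 5 gives $\Pr[v^\top z\ge s/c+\tau]\le\beta$. Letting $c\uparrow1$ gives both tail bounds. It remains to bound $r$, so suppose for contradiction that $r\ge m/(\epsilon\rho)$.

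**Step 2: The contact points are spread out.** Let $\mathcal C$ be the compact set of unit vectors in $A^{1/2}\mathcal B$. We claim that some finitely supported probability measure $\nu$ on $\mathcal C$ satisfies
$$\mathbb E_{u\sim\nu}[uu^\top]\preceq I/r. \tag{2}$$
If not, the minimax theorem gives $M\succeq0$ with $\operatorname{tr}M=1$, and $\lambda>1/r$, such that $u^\top Mu>\lambda$ for all $u\in\mathcal C$. (If $\mathcal C$ is empty, any such $M$ and $\lambda$ will do.) Define
$$A_t=A^{1/2}\big(I+t(M-\lambda\Pi)\big)A^{1/2}.$$

We check that $A_t$ satisfies (1) for small $t>0$. The matrix $A$ commutes with $\Pi$, and its eigenvalues on $H$ exceed $1$. Hence $A_t\succeq A-t\lambda A\Pi\succeq I$.

Next let $v\in\mathcal B$ and $u=A^{1/2}v$. Then $\|u\|\ge1$ and
$$v^\top A_tv=\|u\|^2+t\big(u^\top Mu-\lambda\|\Pi u\|^2\big).$$
The bracket is positive on $\mathcal C$. By compactness, there is $\kappa>0$ such that it is positive for all $u\in A^{1/2}\mathcal B$ with $\|u\|^2\le1+\kappa$. For the remaining $u$, the right side is at least $(1-t\lambda)(1+\kappa)\ge1$.

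So $A_t$ satisfies (1). But $\det A_t=\det A\cdot(1+t(1-\lambda r)+O(t^2))<\det A$, contradicting minimality. This proves (2).

**Step 3: Combining $m$ contact points.** For $u\in\mathcal C$ let $S_u=\{z:(A^{-1/2}u)^\top z\ge s\}$, a set of mass at least $\rho$. Define
$$p(z)=\Pr_{u\sim\nu}[z\in S_u],\qquad b(z)=\mathbb E_{u\sim\nu}\big[u\,\mathbf 1(z\in S_u)\big].$$
Then $\mathbb E p\ge\rho$. By Cauchy–Schwarz and (2), $\|b(z)\|^2\le p(z)/r$.

Draw $z$ and $u_1,\dots,u_m\sim\nu$ independently, and let $E$ be the event that $z\in S_{u_1}\cap\dots\cap S_{u_m}$. Then $\Pr[E]=\mathbb E p^m\ge\rho^m$. For $i\ne j$,
$$\mathbb E[u_i^\top u_j\mathbf 1_E]=\mathbb E\big[p^{m-2}\|b\|^2\big]\le\frac{\mathbb E p^{m-1}}{r}\le\frac{\Pr[E]}{r\rho},$$
where the last step uses $\mathbb E p^{m-1}\cdot\mathbb E p\le\mathbb E p^m$. Writing $U=u_1+\dots+u_m$, we obtain
$$\mathbb E\big[\|U\|^2\mid E\big]\le m+\frac{m(m-1)}{r\rho}\le(1+\epsilon)m .$$
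By Markov's inequality,
$$\Pr\big[E\text{ and }\|U\|<(1+\epsilon)\sqrt m\big]\ge\frac{\epsilon\rho^m}{1+\epsilon}>\beta .$$

We may therefore fix $u_1,\dots,u_m$ such that $\|U\|<(1+\epsilon)\sqrt m$ and $\bigcap_iS_{u_i}$ has mass greater than $\beta$. Let
$$v=\frac{A^{-1/2}U}{(1+\epsilon)\sqrt m}.$$
Then $\|v\|^2\le v^\top Av<1$. On $\bigcap_iS_{u_i}$ we have $v^\top z\ge s\sqrt m/(1+\epsilon)=s+\tau$. Lemma 5 now gives $v\in\mathcal B$, contradicting (1). ∎

The following remarks take $\rho\le1/20$, $\epsilon=1/3$ and $\beta=\rho^m/5$.

**Remark 1.** The width is optimal up to a constant. Let $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=1/(4d)$, conditioned on $\mathcal X$, for large $d$. The pancakes condition holds with $\tau=O(\sigma\sqrt{m\log(1/\rho)})$. In every direction, the upper $\rho$-quantile is $\Omega(\sigma\sqrt{\log(1/\rho)})=\Omega(\tau/\sqrt m)$.

**Remark 2.** So is the dimension. For bounded $m$, take $\lfloor1/(2\rho)\rfloor$ equally likely orthonormal points and a tiny $\tau$. For large $m$, let $z$ be uniform on $\frac\tau2e_1,\dots,\frac\tau2e_N$ in $\mathbb R^N$, which has $(\tau,1,0)$-dense pancakes. Suppose that $\dim H\le N/2$, and put $k=\lceil20\rho N\rceil$.

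By averaging, some $\pm1$ vector supported on a set $J$ of $k$ coordinates has a projection $v$ onto $H^\perp$ with $k/2\le\|v\|^2\le k$. Since $\sum_{i\in J}|v_i|\ge\|v\|^2$, Cauchy–Schwarz gives at least $k/8$ coordinates with $|v_i|\ge1/4$. Hence one of $\pm v/\|v\|$ sees mass greater than $\rho$ at or beyond $\tau/(8\sqrt k)$. This exceeds $s$ when $N$ is a small constant times $m/\rho$.

## 4 Counting the Labelings

Fix a distribution $\mathcal D$ on $\mathcal X$ and parameters $\gamma,\rho,\beta$. Call a unit vector $w$ *valid* if $|w^\top x|\ge\gamma$ almost surely and labeling $\mathcal D$ by $\operatorname{sign}(w^\top x)$ gives a $(\gamma,\rho,\beta)$-instance.

Two valid vectors $w,w'$ disagree on mass either at most $\beta$ or at least $\rho$. Indeed, label the points by $w$. If $\Pr[-w'^\top z\ge\gamma]>\beta$, then $\Pr[-w'^\top z\ge\gamma/2]\ge\rho$ by Lemma 5. When $2\beta<\rho$, disagreeing on mass at most $\beta$ is therefore an equivalence relation. We call its classes the *labelings* of $\mathcal D$.

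**Theorem 7.** *If $\beta\le10^{-4}\rho^2$, then $\mathcal D$ has at most $8(C/\rho)^{1000/\rho}$ labelings, for every $d$ and $\gamma$.*

*Proof.* Label $\mathcal D$ by any valid vector. Apply Lemma 6 with $m=2$, $\epsilon=1/50$, $\tau=\gamma/2$, and $\rho/10$ in place of $\rho$. Then $s<1.3\gamma$ and $\dim H<1000/\rho$. Since $|v^\top x|=|v^\top z|$,
$$\Pr\big[\,|v^\top x|>s\|v\|\,\big]\le\rho/5\qquad\text{for all }v\perp H. \tag{3}$$

Write $w=w_H+w_\perp$ for the components in $H$ and $H^\perp$. Let $f_w(x)$ be $w_H^\top x/\gamma$ clipped to $[-1,1]$. By (F3), the valid vectors split into at most $(C/\rho)^{1000/\rho}$ groups, within each of which $\mathbb E|f_w-f_{w'}|\le\rho/100$.

Suppose that one group contains nine inequivalent vectors. The average squared distance between pairs among nine unit vectors is at most $9/4$, so two of them satisfy $\|w-w'\|\le3/2$. By (3) and Markov's inequality, outside a set of mass $4\rho/5$ we have
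$$|w_\perp^\top x|<1.3\gamma,\quad|w_\perp'^\top x|<1.3\gamma,\quad|(w_\perp-w'_\perp)^\top x|<1.95\gamma,\quad|f_w(x)-f_{w'}(x)|\le0.05 .$$

The two vectors disagree on mass at least $\rho$. So, after possibly swapping them, some such $x$ has $w^\top x\ge\gamma$ and $w'^\top x\le-\gamma$. Then $f_w(x)>-0.3$ and $f_{w'}(x)<0.3$. These values differ by at most $0.05$, so neither is clipped. Hence
$$2\gamma\le(w-w')^\top x<0.05\gamma+1.95\gamma,$$
a contradiction. ∎

The exponent is optimal up to a logarithm. For $k=\lfloor1/\rho\rfloor$, the uniform distribution on $k$ orthonormal points has $2^k$ labelings with $\gamma=1/\sqrt k$ and $\beta=0$.

Theorem 7 also shows that a learner who knows $\mathcal D$ reaches error $\beta$ with probability $0.9$ from $O(\rho^{-2}\log(2/\rho))$ labeled examples. It keeps one representative of each labeling and returns the one with the fewest mistakes. The correct representative has error at most $\beta$ and all others have error at least $\rho$, so a Chernoff bound applies.

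Both the bound on the number of labelings and this consequence fail once $\beta$ is a large multiple of $\rho^2$.

**Theorem 8.** *For every sufficiently small $\rho$ and every $d$, there is a distribution on $\mathcal X$ with $d$ vectors that are valid for the parameters $(1/\sqrt d,\rho,C\rho^2)$ and pairwise disagree on mass at least $3\rho$.*

*Proof.* Let $\gamma=1/\sqrt d$ and $p=2\rho$. Put $x_j=\gamma(1-2B_j)$, where the $B_j$ are independent Bernoulli$(p)$ variables. Each $e_i$ has margin $\gamma$, and two of them disagree with probability $2p(1-p)\ge3\rho$.

Label the points by $e_i$ and fix a unit vector $v$. Let $J=\{i\}\cup\{j:|v_j|>1/16\}$, so that $|J|\le257$. Let $S=\sum_{j\notin J}v_j(B_j-p)$. Its summands are bounded by $1/16$ and its variance is at most $p$. Bennett's inequality gives
$$\Pr[|S|>1/8]\le2(128ep)^2.$$

For each pattern in $\{0,1\}^J$ with at most one $1$, consider the event that $(B_j)_{j\in J}$ equals this pattern and $|S|\le1/8$. By independence, its probability is at least $p(1-p)^{257}(1-O(p^2))\ge\rho$. On this event the label is fixed and $v^\top z$ equals a constant $\pm\,2\gamma S$, so it ranges over an interval of length at most $\gamma/2$. Every point of the event therefore has a dense pancake. Together these events miss probability at most $(257p)^2+2(128ep)^2=O(\rho^2)$. ∎

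No classifier has error at most $\rho$ for two of these $d$ targets. A learner that sees $\ell$ labels thus achieves error $\rho$ on a random one of them with probability at most $2^\ell/d$, even if it knows $\mathcal D$.

## 5 Finding the Subspace

We first convert the tail bound of Lemma 6 into a variance bound, at the cost of discarding a little mass.

**Lemma 9.** *Suppose that $\Pr[|v^\top x|>s\|v\|]\le\delta'$ for all $v\perp H$, where $s>0$. Then there is $q:\mathcal X\to[0,1]$ with $\mathbb E q\ge1-3\delta'$ such that $\mathbb E[q(x)(v^\top x)^2]\le17s^2$ for all unit $v\perp H$.*

*Proof.* Let $V\succeq0$ have trace $1$ and range in $H^\perp$, and draw $g\sim\mathcal N(0,V)$. If $x^\top Vx>16s^2$, then $|g^\top x|>2s$ with probability more than $0.6$. Also $\|g\|>2$ with probability at most $1/4$. For such $x$, therefore, $|g^\top x|>s\|g\|$ with probability at least $1/3$. Averaging over $x$ gives $\Pr[x^\top Vx>16s^2]\le3\delta'$.

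So for each $V$, some $q$ with $\mathbb E q\ge1-3\delta'$ has $\mathbb E[q(x)\,x^\top Vx]\le16s^2$. This expression is bilinear in $(q,V)$, both range over convex sets, and the set of $V$ is compact. By the minimax theorem, a single $q$ achieves $17s^2$ for all $V$. ∎

Now let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn from a $(\gamma,\rho,\beta)$-instance. We call these the *clean* examples. After seeing them, an adversary forms a multiset $T\subseteq\mathcal X$ from some of the clean points and arbitrary other points, with $|T|\le n/\alpha$. Here $0<\alpha\le1$. For a parameter $0<\delta\le\rho$, we assume that
$$\beta\le(\delta/2)^{C/(\alpha\delta^2)}\qquad\text{and}\qquad n\ge\frac{C}{\alpha^2\delta^4\gamma^4}. \tag{4}$$

**Theorem 10.** *Assume (4). A polynomial-time algorithm, given $T$, outputs a subspace $G$ of dimension at most $R=O(\alpha^{-2}\delta^{-4})$ with the following property. With probability $0.99$, for every $v\perp G$ with $\|v\|\le1$, at most $\delta n$ clean points of $T$ have $|v^\top x|>\gamma/8$.*

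*Proof.* **The good points.** Put $\sigma^2=2^{-13}\alpha\delta^2\gamma^2$. Apply Lemma 6 with $\epsilon=1/3$ and $\delta/48$ in place of $\rho$, taking $m=O(1/(\alpha\delta^2))$ large enough that $17s^2\le\sigma^2$. Condition (4) permits this. We get a subspace $H$ of dimension at most $K=144m/\delta$. Lemma 9, with $\delta'=\delta/24$, gives a function $q$ with $\mathbb E q\ge1-\delta/8$.

For the analysis, mark each clean point $x_i$ as *good* independently with probability $q(x_i)$. The matrix $\frac1n\sum_{\text{good}}x_ix_i^\top$ has expected squared Frobenius distance at most $1/n$ from its mean. By (4) and Chebyshev's inequality, with probability $0.99$ at most $\delta n/4$ clean points are not good, and
$$\sum_{\text{good}}(v^\top x_i)^2\le2\sigma^2n\|v\|^2\qquad\text{for all }v\perp H. \tag{5}$$

**The algorithm.** Let $\kappa=\alpha\delta/8$, $\Lambda=\delta\gamma^2n/256$ and $R=2K/\kappa$. Note that $2\sigma^2n/\Lambda=\kappa/2$. Give every $x\in T$ weight $c_x=1$, and repeat the following steps.

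1. Let $\Sigma=\sum_xc_xxx^\top$, and let $G$ be the span of its eigenvectors with eigenvalue greater than $\Lambda$. If $r=\dim G\le R$, output $G$.
2. Let $W$ equal $\Sigma^{-1/2}$ on $G$ and zero on $G^\perp$. Give each point the score $a_x=\|Wx\|^2$.
3. Multiply each $c_x$ by $1-a_x/a_{\max}$, where $a_{\max}$ is the largest score of a remaining point. Discard the points of weight zero.

Each round discards a point, so there are at most $|T|$ rounds.

**Little good weight is lost.** In each round, $\sum_xc_xa_x=r$. The good points contribute $\operatorname{tr}B$ to this sum, where $B=\sum_{\text{good }x\in T}c_x(Wx)(Wx)^\top$. As an operator on $G$, it satisfies $0\preceq B\preceq I$.

The subspace $\{u\in G:Wu\perp H\}$ has codimension at most $K$ in $G$. On it, (5) gives
$$u^\top Bu\le2\sigma^2n\|u\|^2/\Lambda=\kappa\|u\|^2/2.$$
Since $r>R$, it follows that $\operatorname{tr}B\le K+\kappa r/2\le\kappa r$.

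Thus the good points bear at most a $\kappa$ fraction of the weight removed in each round. In total they lose at most $\kappa|T|\le\delta n/8$. So at most $\delta n/4$ of them end with weight below $1/2$.

**Conclusion.** At termination, any $v\perp G$ with $\|v\|\le1$ has $\sum_xc_x(v^\top x)^2\le\Lambda$. Hence at most $128\Lambda/\gamma^2=\delta n/2$ points of weight at least $1/2$ have $|v^\top x|>\gamma/8$. The three exceptional sets have total size at most $\delta n$. ∎

**Remark 3.** The analysis in [Tal20] also needs a bound on the hereditary sum norm of the mislabeled points, which is derived there from logconcavity. By (5), every set $O$ of good points, with any labels, satisfies $\|\Pi_{H^\perp}\sum_{O}y_ix_i\|\le\sigma\sqrt{2n|O|}$. So dense pancakes already imply such a bound, apart from a bounded number of directions and a small fraction of the points.

## 6 Applications

Throughout this section, $\mu$ is a $(\gamma,\rho,\beta)$-instance, $G$ is the output of Theorem 10, and $u^\star$ is the projection of $w^\star$ onto $G$. Applying that theorem to $w^\star-u^\star$ gives
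$$u^{\star\top}z\ge7\gamma/8\quad\text{for all but $\delta n$ of the clean points of }T. \tag{6}$$

**Semi-Verified Model**

Here $T$ contains all $n$ clean points, without labels. The learner also receives $\ell$ trusted examples from $\mu$, independent of $T$. It suffices to minimize the hinge loss on the trusted examples inside $G$.

**Theorem 11.** *Assume (4) with $\delta=\rho/8$, and let $\ell=\Theta(\alpha^{-2}\rho^{-6})$ with a suitable constant. Let $\hat u$ minimize*
$$\sum_{j=1}^{\ell}\max\big(0,\tfrac{3\gamma}4-u^\top z_j\big)\qquad\text{over }u\in G,\ \|u\|\le1,$$
*where the sum is over the trusted examples. With probability $0.9$, $\hat u$ has error at most $\beta$.*

*Proof.* Let $v=w^\star-u^\star$. Theorem 10 and (F1), applied to $-v$ with $\theta=-\gamma/8$ and $\kappa=\gamma/8$, give $\Pr[v^\top z\ge\gamma/4]\le2\delta<\rho$. By Lemma 5, $\Pr[v^\top z\ge3\gamma/4]\le\beta$.

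Condition (4) ensures that $\ell\beta\le0.01$. So with probability $0.98$, no trusted example has $v^\top z\ge3\gamma/4$, and at most $3\delta\ell$ have $v^\top z\ge\gamma/4$. The loss of $u^\star$ on an example is at most $\max(0,v^\top z-\gamma/4)$. Its total loss is therefore at most $3\delta\ell\gamma/2$.

Each example with $\hat u^\top z\le\gamma/2$ costs $\hat u$ at least $\gamma/4$, so there are at most $6\delta\ell$ of them. By (F2), $\Pr[\hat u^\top z\le\gamma/2]\le7\delta<\rho$. Lemma 5 completes the proof. ∎

With the smallest $n$ allowed by (4), this procedure takes time $\mathrm{poly}(d,1/\gamma,1/\rho,1/\alpha)$.

**List Decoding without Labels**

Again $T$ contains all the clean points, but now the learner sees no labels at all.

**Theorem 12.** *Assume (4) with $\delta=\rho/4$. In time $2^{O(\alpha^{-4}\rho^{-6})}\mathrm{poly}(|T|,d)$, one can compute a list of $2^{O(\alpha^{-4}\rho^{-6})}$ vectors that, with probability $0.9$, contains one with error at most $\beta$.*

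*Proof.* Sample $\ell=\Theta(R/(\alpha\delta)^2)$ points uniformly from $T$. Consider all $3^\ell$ ways to give each of them the label $+1$, the label $-1$, or no label. For each assignment, look for $u\in G$ with $\|u\|\le1$ and $y\,u^\top x\ge3\gamma/4$ on the labeled points. If there is one, add it to the list.

Let $I$ be the set of clean points of $T$ with $u^{\star\top}z\ge7\gamma/8$. One assignment gives the sampled points of $I$ their true labels and leaves the others unlabeled. For it $u^\star$ is feasible, so some $u$ is found. No sampled point of $I$ has $u^\top z<3\gamma/4$. By (F2), at most $\alpha\delta|T|\le\delta n$ points of $I$ do. Together with (6), this shows that
$$u^\top z\ge3\gamma/4\quad\text{for all but $2\delta n$ of the clean points of }T. \tag{7}$$
Now (F1) gives $\Pr[u^\top z\le\gamma/2]\le3\delta<\rho$, and Lemma 5 applies. ∎

A requirement of the form $\beta\le\exp(-\rho^{-\Omega(1)})$ cannot be avoided by statistical query algorithms whose complexity is a fixed polynomial in $d$ and $1/\gamma$. Such an algorithm submits functions $f:\mathcal X\to[-1,1]$ and receives $\mathbb E f(x)$ to within a given tolerance. The following theorem is proved in Appendix A.

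**Theorem 13.** *Fix an integer $t\ge1$, let $\rho$ be sufficiently small in terms of $t$, and let $\beta=\exp(-\rho^{-1/t})$. For large $d$, there is a family of $(\gamma,\rho,\beta)$-instances in $\mathbb R^{d+1}$, with $\gamma\ge1/\sqrt d$, that has the following property. Suppose that an algorithm queries the unlabeled distribution with tolerance $d^{-t/8}$ and, on every instance in the family, outputs with probability $1/2$ a list containing a classifier of error at most $\rho$. Then the number of queries plus the length of the list is $2^{\Omega(\sqrt d)}$.*

**Nasty Noise Model**

In this model [BEK02] there are no trusted examples. The adversary inspects $n$ labeled examples and replaces at most $\eta n$ of them.

**Theorem 14.** *Let $\eta<\rho/2$, and assume (4) with $\alpha=1$ and $\delta=(\rho-2\eta)/4$. In time $2^{O(\delta^{-6})}\mathrm{poly}(n,d)$, one can compute a vector that, with probability $0.9$, has error at most $\beta$.*

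*Proof.* Ignore the labels and build the list as in Theorem 12, with the present $\delta$. The derivation of (7) did not require $T$ to contain every clean point. So some listed $u$ has $u^\top z<3\gamma/4$ on at most $(\eta+2\delta)n$ examples of the corrupted sample.

Output the listed vector $\hat u$ with the fewest such examples. It has at most $(2\eta+2\delta)n$ of them in the original clean sample. By (F1), $\Pr[\hat u^\top z\le\gamma/2]\le2\eta+3\delta<\rho$, and Lemma 5 applies. ∎

For $\rho\le1/2$, the two-point construction of [BEK02] shows that this rate is optimal. Put mass $1-\rho$ on $(e_1,+1)$ and mass $\rho$ on $(e_2,y)$. For either $y$, this is a $(1/\sqrt2,\rho,0)$-instance. If $\eta>\rho/2$, then with probability tending to one as $n\to\infty$, the adversary can afford to relabel every copy of $e_2$ by a fair coin. For one of the two values of $y$, the learner then has error at least $\rho$ with probability at least $1/2-o(1)$.

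## A The Statistical Query Lower Bound

We prove Theorem 13 by hiding a small negative class along a direction whose first $t$ moments are Gaussian. Let $\varphi$ be the standard normal density and let $b=2\rho^{-1/(2t)}$. Then $\Pr[|\mathcal N(0,1)|>b]\le2\beta^2\le\beta/2$.

**Matching moments.** Let $Q_-$ be the uniform density on $[26b,26b+1]$. There is a unique polynomial $\pi$ of degree at most $t$ such that
$$Q=\varphi\,\mathbf 1_{[-b,b]}+\pi\,\mathbf 1_{[-1,1]}+2\rho\,Q_-$$
has the same moments of orders $0,\dots,t$ as $\varphi$. This is because the Gram matrix of the monomials on $[-1,1]$ is invertible.

The coefficients of $\pi$ are fixed linear functions of the moment discrepancies. Each discrepancy is at most $2\rho(27b)^t+\int_{|a|>b}|a|^t\varphi(a)\,da$, which tends to zero with $\rho$. So for small $\rho$ we have $\varphi+\pi\ge0$ on $[-1,1]$. Then $Q=(1-2\rho)Q_++2\rho Q_-$ for a probability density $Q_+$ supported on $[-b,b]$.

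**The instances.** Fix a unit vector $v\in\mathbb R^d$. Let $y=-1$ with probability $2\rho$, and $y=+1$ otherwise. Draw $g\in\mathbb R^d$ with $v^\top g\sim Q_y$ and with an independent standard Gaussian component in $v^\perp$. Put
$$x=\frac{(13b,\,g)}{2\sqrt d},\qquad\gamma=\frac{4b}{\sqrt d}.$$
The unit vector $(1,-v)/\sqrt2$ has margin at least $\gamma$.

Given $y$, the projection of $2\sqrt d\,x$ on any unit vector lies in a fixed interval of length $4b$, except with probability $\beta/2$. This gives $(\gamma/2,\,2\rho(1-\beta/2),\,\beta/2)$-dense pancakes. Conditioning on $\|x\|\le1$ changes the distribution by $e^{-\Omega(d)}$ in total variation. For large $d$, it therefore yields a $(\gamma,\rho,\beta)$-instance.

We let $v$ range over a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Random unit vectors have this property with high probability.

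**One function detects few directions.** Let $P$ be one of $Q,Q_+,Q_-$, and suppose that it matches the moments of $\varphi$ up to order $j$. Its chi-square divergence $\chi$ from $\varphi$ is finite and independent of $d$. Let $D_v(g)=P(v^\top g)/\varphi(v^\top g)-1$. Expanding in Hermite polynomials shows that, under the standard Gaussian,
$$|\mathbb E[D_vD_{v'}]|\le\chi\,|v^\top v'|^{j+1}.$$

Let $|f|\le1$, and suppose that $k\ge1$ vectors of $\mathcal V$ have $|\mathbb E[fD_v]|>\xi$, where $\xi^2=2\chi d^{-(j+1)/4}$. Summing these $D_v$ with suitable signs and applying Cauchy–Schwarz gives
$$k^2\xi^2<k\chi+k^2\chi\,d^{-(j+1)/4}.$$
Hence $k<d^{(j+1)/4}$.

**Conclusion.** Fix the algorithm's random bits, and answer every query as if $g$ were standard Gaussian. Take $P=Q$ and $j=t$ above. For large $d$, each answer is within tolerance $d^{-t/8}$ for all but $d^{(t+1)/4}$ of the vectors $v$. The resulting list does not depend on $v$.

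Now fix a listed classifier, and take $P=Q_\pm$ and $j=0$. For all but $2d^{1/4}$ vectors $v$, it predicts $+1$ with the same probability on both classes, up to $o(1)$. Its error is then at least $2\rho-o(1)>\rho$.

For each $v$, consider the oracle that returns the Gaussian answer whenever that answer is within tolerance. Against these oracles, an algorithm with $N$ queries and $L$ listed classifiers succeeds for at most $Nd^{(t+1)/4}+2Ld^{1/4}$ vectors of $\mathcal V$. Averaging over its random bits gives $N+L\ge2^{\Omega(\sqrt d)}$. ∎
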